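\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ricc}{\operatorname{Ricc}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\textbf{Time-Uniform Multilevel and Unbiased Estimation with\\ Interacting Ensemble Kalman--Bucy Filters}}
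\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study multilevel and unbiased estimation with the vanilla and deterministic ensemble Kalman--Bucy filters (EnKBFs). The existing multilevel theorem gives a mean square error (MSE) of $\cO(\epsilon^2)$ at cost $\cO(\epsilon^{-2}\log(\epsilon)^2)$. It concerns an ideal system of i.i.d.\ particles on a fixed time interval. We construct a multilevel estimator from interacting ensembles whose MSE is $\cO(\epsilon^2)$ \emph{uniformly in time}, at cost $\cO(\epsilon^{-2})$ per unit time. The result holds for every detectable linear model, so the signal may be unstable, and the constants have no explicit dependence on the dimension. The estimator uses a new discretization, and we show that no time-uniform bound holds for the Euler scheme. We also obtain an unbiased estimator of the filter at time $t$ whose variance and expected cost are both bounded independently of $t$.
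\end{abstract}

\section{Introduction}

On a probability space $(\Omega,\mathcal F,\mathbb P)$, consider observations $Y_t\in\mathbb R^{d_y}$ of a signal $X_t\in\mathbb R^{d_x}$, where
\begin{align}
dY_t&=CX_t\,dt+R_2^{1/2}dV_t,\\
dX_t&=AX_t\,dt+R_1^{1/2}dW_t.
\end{align}
The standard Brownian motions $V,W$ and the state $X_0\sim\mathcal N(\cM_0,\cP_0)$ are independent, $Y_0=0$, and $R_1,R_2$ are positive definite. The filtering problem asks for the law $\eta_t$ of $X_t$ given $\mathscr F_t=\sigma(Y_s,s\le t)$. This law is described by the Kalman--Bucy equations. The ensemble Kalman--Bucy filter (EnKBF) replaces the covariance in these equations by the sample covariance of a particle system, which must then be discretized in time.

Filters are run over long periods, so one wants error bounds that do not grow with $t$. For a single EnKBF without discretization, such bounds go back to Del Moral and Tugaut \cite{DT18}; see also \cite{BD23,BDN20}. In discrete time, Del Moral, Nasri and R\'emillard \cite{DNR26} control the sample covariance for unstable signals when the ensemble size exceeds the dimension. Cheng, Sanz-Alonso and Waniorek \cite{CSW26} give dimension-free bounds for square-root filters when the signal has no noise.

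Multilevel Monte Carlo \cite{G08} lowers the joint cost of sampling and discretization. For observations in discrete time it has been combined with ensemble filters in \cite{HLT16,HST20,HST22}, over a fixed horizon. The closest results to ours are those of Chada, Jasra and Yu \cite{CJY22} for the vanilla EnKBF, and of \'Alvarez, Chada and Jasra \cite[Theorem 2.1]{ACJ22} for the deterministic one. They obtain an MSE of $\cO(\epsilon^2)$ at cost $\cO(\epsilon^{-2}\log(\epsilon)^2)$. Their particles are i.i.d.\ and use the mean-field covariance, and their constant depends on the horizon. Removing these two restrictions is left open in \cite[Remark 3.1]{CJY22}. Randomized estimators in the manner of \cite{JLY22,RG15} are also proposed in \cite{ACJ22}, without a proof of unbiasedness or finite variance.

In this article we remove both restrictions, and the logarithmic factor, for both variants. We assume only detectability, and our constants depend on the model through a single number that bounds some norms, traces and decay rates. The discretization has to be changed, because the interacting Euler estimator can have unbounded MSE even for a stable scalar signal. We then randomize our estimator and prove that it is unbiased, with a variance and an expected cost that do not grow with the horizon.

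Section \ref{sec:model} describes the filters and states the main theorem. Section \ref{sec:unb} treats unbiased estimation, and Section \ref{sec:conc} concludes. The proofs are collected in the Appendix.

\section{Model and Background}\label{sec:model}

We first recall the filters and the known multilevel bound, and then give our estimator and its error-to-cost rate. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\xi\|_q=\E[|\xi|^q]^{1/q}$.

\subsection{Kalman--Bucy Filters}

Put $H=R_2^{-1/2}C$ and $S=H^\top H$. Then $\eta_t=\mathcal N(\cM_t,\cP_t)$, where
\begin{align}
d\cM_t&=A\cM_t\,dt+\cP_tH^\top d\cI_t,& d\cI_t&=R_2^{-1/2}(dY_t-C\cM_t\,dt),\label{eq:kb}\\
\partial_t\cP_t&=\Ricc(\cP_t),&\Ricc(P)&=AP+PA^\top-PSP+R_1,\label{eq:ricc}
\end{align}
and the innovation $\cI$ is a standard Brownian motion. We estimate the pair $\theta_t=(\cM_t,\cP_t)$. Its first component is $\eta_t(e)$, with $e(x)=x$.

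Let $\phi_t(P)$ be the solution of \eqref{eq:ricc} started from $P\succeq0$, and define $\cE_t(P)$ by
\[
\partial_t\cE_t(P)=(A-\phi_t(P)S)\cE_t(P),\qquad \cE_0(P)=I.
\]
Thus $\cE_{s,t}:=\cE_{t-s}(\cP_s)$ is the transition matrix of $A-\cP_tS$. Set $\kappa=1$ for the vanilla variant \textbf{(F1)} and $\kappa=\frac12$ for the deterministic variant \textbf{(F2)}. Let $\cB_{s,t}$ be the transition matrix of $A-\kappa\cP_tS$. We use the following assumption.

\medskip\noindent\textbf{(A)} There is a $\varrho\ge1$ such that, for all $0\le s\le t$,
\[
\max\{\|A\|,\|S\|,\tr R_1,\tr\cP_0\}\le\varrho,\qquad
\|\cE_t(0)\|\le\varrho e^{-t/\varrho},\qquad
\|\cB_{s,t}\|\le\varrho e^{-(t-s)/\varrho}.
\]

\begin{prop}\label{prop:det}
For either variant, (A) holds for some $\varrho$ if and only if $(A,C)$ is detectable.
\end{prop}

One value of $\varrho$ can serve in every dimension. For example, take $A+A^\top\preceq-I$ and $S=I$, with $\|A\|$, $\tr R_1$ and $\tr\cP_0$ bounded. The direct sum of such a model with a fixed detectable unstable model is another example.

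\subsection{Ensemble Kalman--Bucy Filter}\label{sec:enkbf}

Let $m_t$ and $P_t$ be the sample mean and the unbiased sample covariance of $n+1$ particles. The two EnKBFs are
\[
d\xi^i_t=A\xi^i_tdt+R_1^{1/2}d\overline W^i_t+P_tC^\top R_2^{-1}\Big(dY_t-C[\kappa\xi^i_t+(1-\kappa)m_t]dt-(2\kappa-1)R_2^{1/2}d\overline V^i_t\Big).
\]
Express the deviations $\xi^i_t-m_t$ in an orthonormal basis of the vectors in $\mathbb R^{n+1}$ with zero sum. This gives $n$ \emph{anomalies} $z^i_t$, initially i.i.d.\ $\mathcal N(0,\cP_0)$, such that
\begin{equation}\label{eq:cts}
P_t=\frac1n\sum_{i=1}^nz^i_t(z^i_t)^\top,\qquad
dz^i_t=(A-\kappa P_tS)z^i_tdt+R_1^{1/2}d\overline W^i_t-(2\kappa-1)P_tH^\top d\overline V^i_t,
\end{equation}
with new independent Brownian motions. We centre the particle noises over the ensemble. This leaves \eqref{eq:cts} unchanged and gives $dm_t=Am_tdt+P_tC^\top R_2^{-1}(dY_t-Cm_tdt)$.

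We now define the \emph{level $l$ filter}. Its step, ensemble size and sub-step are
\[
h=\Delta_l=2^{-l},\qquad n=h^{-2},\qquad\delta=h^2.
\]
Set
\[
A_h=I+hA+\tfrac{h^2}2(A^2-R_1S),\qquad H_h=H(I+\tfrac h2A),\qquad\Gamma_h=(I+\tfrac h2A)R_1^{1/2},
\]
and $K(P)=PH_h^\top g(hH_hPH_h^\top)$, where
\[
\textbf{(F1)}\quad g(x)=\frac1{1+x},\qquad\qquad\textbf{(F2)}\quad g(x)=\frac1{1+x+\sqrt{1+x}}.
\]
These are the perturbed-observation and square-root gains of discrete-time ensemble filtering \cite{BLE98,WH02}. The matrices $A_h,H_h,\Gamma_h$ are chosen to match \eqref{eq:ricc} to second order. For $r\in h\N_0$, with $P_r=\frac1n\sum_iz^i_r(z^i_r)^\top$, the anomalies follow
\begin{equation}\label{eq:anom}
z^i_{r+h}=A_h\Big\{z^i_r-K(P_r)\Big(hH_hz^i_r+(2\kappa-1)[\overline V^i_{r+h}-\overline V^i_r]\Big)\Big\}+\Gamma_h[\overline W^i_{r+h}-\overline W^i_r].
\end{equation}
This recursion does not involve the data. We extend $P_u$ to all times by linear interpolation.

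Fix, once and for all, positive numbers $b_l\to\infty$ with $b_l/l\to0$, such as $b_l=\sqrt l$. Let $G_u=P_u\min\{1,b_l/|P_u|\}$ and $J_v=\int_0^ve^{wA}dw$. The mean starts from $m_0=\cM_0$ and follows, for $u\in\delta\N_0$,
\begin{equation}\label{eq:mean}
m_{u+\delta}=e^{\delta A}m_u+G_uC^\top R_2^{-1}\big(Y_{u+\delta}-Y_u-CJ_\delta m_u\big).
\end{equation}
Because of the exponentials, the recursion for $m_u-\cM_u$ does not contain $\cM_u$ itself, which may grow exponentially. The output of the filter is $\theta^l_t=(m_t,P_t)$.

\subsection{Multilevel Monte Carlo}

A multilevel estimator adds independent estimates of the differences between consecutive levels to an estimate at the coarsest level. In \cite{ACJ22,CJY22}, the difference at level $l$ comes from two Euler schemes with steps $\Delta_l$ and $\Delta_{l-1}$, each with $N_l$ particles and driven by the same noise. Call the resulting estimator $\eta^{ML}_t$. Let $\hat\eta^{ML}_t$ be its ideal version, in which the sample moments in the dynamics are replaced by their mean-field limits. Theorem 2.1 of \cite{ACJ22} states that, on a fixed horizon $T$,
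\begin{equation}\label{eq:old}
\E\big[|[\hat\eta^{ML}_t-\eta_t](e)|^2\big]\le\sC_T\Big(\sum_{l=0}^L\frac{\Delta_l}{N_l}+\sum_{l=1}^L\sum_{q=1,q\ne l}^L\frac{\Delta_l\Delta_q}{N_lN_q}+\Delta_L^2\Big).
\end{equation}
The interacting Euler estimator has no time-uniform version of this bound. The cause is the known instability of Euler schemes with superlinear coefficients \cite{HJK11,MSH02}.

\begin{prop}\label{prop:euler}
Let $d_x=d_y=1$, $C=R_1=R_2=1$ and $A\in\mathbb R$. For either variant, any starting level, any $L$ and any $N_l\ge2$, we have $\E[|[\eta^{ML}_t-\eta_t](e)|^2]\to\infty$ as $t\to\infty$ in $\N$.
\end{prop}

\subsection{Multilevel Ensemble Kalman--Bucy Filter}

Fix a starting level $l_*$ and put $\Xi^{l_*}_t=\theta^{l_*}_t$. For $l>l_*$, draw $n=4^l$ initial anomalies and Brownian paths, and run six filters on the same data.
\begin{enumerate}
\item The filter $\theta^+$ is the level $l$ filter with these inputs.
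\item The filter $\theta^-$ is the same, except that the two increments of $(\overline W^i,\overline V^i)$ in each interval $[2kh,2(k+1)h]$ are used in reverse order.
\item The filters $\theta^{(1)},\dots,\theta^{(4)}$ are at level $l-1$. Each uses a different quarter of the inputs.
\end{enumerate}
Define
\begin{equation}\label{eq:Xi}
\Xi^l_t=\frac12\big(\theta^+_t+\theta^-_t\big)-\frac14\sum_{j=1}^4\theta^{(j)}_t.
\end{equation}
Reversing increments is the device of Giles and Szpruch \cite{GS14}. Splitting an ensemble, and averaging independent ensembles, follows \cite{HT18,HST20}.

Given the data, take independent copies $\Xi^{l,i}$, for $i\le M_l$ and $l_*\le l\le L$. Our estimator is
\[
\theta^{ML}_t=\sum_{l=l_*}^L\frac1{M_l}\sum_{i=1}^{M_l}\Xi^{l,i}_t.
\]
It is computed recursively in time, and it uses $N_l=4^lM_l$ coupled particles at level $l$.

\subsection{Error-to-Cost Rate}

\begin{theorem}\label{thm:main}
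Assume (A), for either \textbf{(F1)} or \textbf{(F2)}. There exist $l_0\in\N$ and $\sC<\infty$, depending only on $\varrho$ and $(b_l)$, such that for all $L\ge l_*\ge l_0$ and all $M_{l_*},\dots,M_L\in\N$,
\[
\sup_{t\in\N}\E\big[|\theta^{ML}_t-\theta_t|^2\big]\le\sC\Big(\frac1{N_{l_*}}+\sum_{l=l_*+1}^L\frac{\Delta_l^2}{N_l}+\Delta_L^4\Big).
\]
\end{theorem}

As in \cite{ACJ22,CJY22}, one step of one particle costs one unit. We charge the same for one step of \eqref{eq:mean}; the deterministic matrices are computed once per level. A copy of $\Xi^l$ then costs $\cO(\Delta_l^{-3})$ per unit time, and the estimator costs $\cO(\sum_lN_l\Delta_l^{-1})$.

For $\epsilon\in(0,1)$, take $l_*=l_0$, the least $L\ge l_0$ with $\Delta_L^2\le\epsilon$, and $M_l=\lceil\epsilon^{-2}\Delta_l^{7/2}\rceil$. The MSE is then $\cO(\epsilon^2)$ at all times, and the cost per unit time is
\[
\cO\Big(\epsilon^{-2}\sum_l\Delta_l^{1/2}+\Delta_L^{-3}\Big)=\cO(\epsilon^{-2}).
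\]

\begin{rem}
Unlike \eqref{eq:old}, Theorem \ref{thm:main} requires a sufficiently fine starting level, and $N_l$ must be a multiple of $4^l$. No ensemble is required to be larger than $d_x$. Level $L$ reads the data on a mesh of size $\Delta_L^2$, so for a given $\epsilon$ both results use the data at a resolution of order $\epsilon$.
\end{rem}

\section{Unbiased Estimation}\label{sec:unb}

We now remove the bias, and with it the growth of the cost in $t$.

\subsection{General Problem}

The single-term estimator of Rhee and Glynn \cite{RG15} samples one level and divides the corresponding increment by its probability. It can have both finite variance and finite expected cost when the second moments of the increments decay faster than their costs grow. For \eqref{eq:Xi} the two rates are $\Delta_l^4$ and $\Delta_l^{-3}$, so one randomization is enough.

\subsection{Strategy}

Since the filter forgets its initial condition, a level need only use recent data. Following an idea from \cite{ARV18,GR14}, we let the length of this window increase with the level.

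We call random vectors $(\hat x_s)_{s\in\N_0}$ \emph{anchors} if they are independent of all the simulation noise below and, for some $a<\infty$,
\begin{equation}\label{eq:anchor}
\hat x_0=\cM_0,\qquad\sup_s\|\hat x_s-\cM_s\|_4\le a.
\end{equation}
Two constructions are given in Section \ref{sec:cost}. Put $\mathscr H_t=\mathscr F_t\vee\sigma(\hat x_s,s\le t)$. A filter \emph{started at $s$} runs \eqref{eq:anom}--\eqref{eq:mean} from time $s$, with $m_s=\hat x_s$ and with i.i.d.\ $\mathcal N(0,\cP_0)$ anomalies.

For a target time $t\in\N$, start every level $l$ filter at $s_l=\max\{t-l^2,0\}$. In \eqref{eq:Xi}, the fine filters then start at $s_l$ and the coarse ones at $s_{l-1}$, from the same initial anomalies. Sample $\mathsf L>l_*$ with probabilities $\mathbb P_L(l)\propto\Delta_l^{7/2}$, simulate $\Xi^{l_*}_t$ and $\Xi^{\mathsf L}_t$ independently, and return
\[
\widehat\theta_t=\Xi^{l_*}_t+\frac{\Xi^{\mathsf L}_t}{\mathbb P_L(\mathsf L)}.
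\]
The first term is not randomized because $\cM_t$ may be unbounded in $t$.

\begin{theorem}\label{thm:unb}
Assume (A) and \eqref{eq:anchor}, and let $l_*\ge l_0$. There is a $\sC<\infty$, depending only on $\varrho,(b_l),l_*$ and $a$, such that for every $t\in\N$,
\[
\E[\widehat\theta_t\,|\,\mathscr H_t]=\theta_t\ \text{ a.s.},\qquad\E\big[|\widehat\theta_t-\theta_t|^2\big]\le\sC,\qquad\E\big[\mathrm{Cost}(\widehat\theta_t)\big]\le\sC,
\]
where the cost excludes that of the anchors. If all filters are started at $0$ instead, the estimator is recursive and needs no anchors. The same statements then hold, with the cost counted per unit time.
\end{theorem}

General test functions need only two more draws. Suppose $4^{l_*}\ge d_x$, and let $f_\theta$ be the Gaussian density with mean and covariance $\theta$. At level $\mathsf L$, put
\[
f^{\rm f}=\tfrac12(f_{\theta^+_t}+f_{\theta^-_t}),\qquad f^{\rm c}=\tfrac14\textstyle\sum_jf_{\theta^{(j)}_t},\qquad\bar f=\tfrac12(f^{\rm f}+f^{\rm c}).
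\]
Sample $x_0\sim f_{\theta^{l_*}_t}$ and $x_1\sim\bar f$, and set
\[
\widehat{\eta_t(\varphi)}=\varphi(x_0)+\frac{f^{\rm f}(x_1)-f^{\rm c}(x_1)}{\mathbb P_L(\mathsf L)\bar f(x_1)}\,\varphi(x_1).
\]

\begin{cor}\label{cor:phi}
In the setting of Theorem \ref{thm:unb}, for every bounded measurable $\varphi$ and $t\in\N$, we have $\E[\widehat{\eta_t(\varphi)}|\mathscr H_t]=\eta_t(\varphi)$ a.s.\ and $\|\widehat{\eta_t(\varphi)}\|_2\le\sC\sup|\varphi|$. Here $\sC$ does not depend on $t$ or $\varphi$, but it may depend on the whole model, including $d_x$.
\end{cor}

\subsection{Discussion on Costs}\label{sec:cost}

The average of $\lceil\epsilon^{-2}\rceil$ copies of $\widehat\theta_t$, all with the same anchors, has MSE $\cO(\epsilon^2)$. By Theorem \ref{thm:main} in its $L^4$ form (Proposition \ref{prop:rates}(i) with $s=0$), the means of one independent level $l_0$ filter are anchors. The total expected cost is then $\cO(t+\epsilon^{-2})$, with constants that depend only on $\varrho$, $(b_l)$ and $l_*$.

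The term $t$ can be removed if $a$ may depend on the whole model. Take $0<\tau\le1/d_x$ with $\tau\|A\|<\log2$. For $s\ge1$, let $y_s$ collect the increments of $Y$ over $d_x$ consecutive intervals of length $\tau$ starting at $s-1$. With $\mathsf H=(CJ_\tau e^{k\tau A})_{0\le k<d_x}$, the vector $y_s-\mathsf HX_{s-1}$ has a Gaussian law that does not depend on $s$.

The kernel of $\mathsf H$ is invariant under $e^{\tau A}$ by the Cayley--Hamilton theorem, and hence under $A=\tau^{-1}\log e^{\tau A}$. Any eigenvector of $A$ in this kernel is annihilated by $C$. By detectability, $\mathsf H$ therefore has a left inverse $\mathsf H^-$ on the spectral subspace of $A$ for the eigenvalues with nonnegative real part.

Put $\hat x_s=e^A\mathsf H^-y_s$. Then $\hat x_s-X_s$ is a fixed linear function of the stable component of $X_{s-1}$, plus a Gaussian vector with a fixed law. Since $X_s-\cM_s\sim\mathcal N(0,\cP_s)$, condition \eqref{eq:anchor} follows. Each of these anchors costs $\cO(1)$. For every detectable model, we thus obtain an unbiased estimate of $\theta_t$ with MSE $\cO(\epsilon^2)$ at total expected cost $\cO(\epsilon^{-2})$, uniformly in $t$.

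\section{Conclusion}\label{sec:conc}

For detectable linear models, multilevel and unbiased estimators built from interacting EnKBFs attain the Monte Carlo cost $\cO(\epsilon^{-2})$ uniformly in time. Our results are theoretical: we have not optimized $l_0$ or tested the estimators numerically. The proofs use the fact that the anomalies do not depend on the data, so nonlinear models will need other arguments. For models in which $\tr R_1$ grows with the dimension, it would be natural to add localization.

\appendix
\section{Proofs}

We first prove the two propositions of Section \ref{sec:model}. We then derive recursions and moment bounds, the strong errors of the covariance and the mean, and finally the main results.

\begin{proof}[Proof of Proposition \ref{prop:det}]
If $Av=\mu v$ and $Cv=0$, then $\cE_t(0)v=e^{\mu t}v$. Hence (A) implies detectability.

For the converse we use a classical result \cite[Section 4.4]{KS72}. If $(A,C)$ is detectable and $R_1\succ0$, then $\phi_t(P)$ converges for every $P\succeq0$ to the same $\cP_\infty$, with $\Ricc(\cP_\infty)=0$ and $A-\cP_\infty S$ Hurwitz. The matrix $F=A-\frac12\cP_\infty S$ is also Hurwitz, because $F\cP_\infty+\cP_\infty F^\top=-R_1\prec0$. A linear system whose continuous coefficient converges to a Hurwitz matrix is uniformly exponentially stable, which gives (A).
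\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:euler}]
Consider the coarsest ensemble, with step $\Delta$, size $N$, and sample moments $m_k,P_k$ after $k$ steps. For some $c_1,c_2>0$,
\[
\E[P_{k+1}|P_0,\dots,P_k]\ge(1+(A-\kappa P_k)\Delta)^2P_k\ge c_1P_k^3-c_2.
\]
Choose $x>0$ with $c_1y^3-c_2\ge2y$ for all $y\ge x$. The event $\{P_1\ge x\}$ has positive probability. Jensen's inequality and induction give $\E[P_k|P_1\ge x]\ge2^{k-1}x$, so $\E[P_k]\to\infty$.

Let $w\sim\mathcal N(0,\Delta/N)$ be the ensemble average of the increments of $\overline W^i$ in the step leading to $m_k$. It is independent of the data, of the $P_j$, and of all other noise in the estimator. The error at time $(k+1)\Delta$ is affine in $w$, with slope $1+(A-P_k)\Delta$. Hence the MSE is at least $\frac\Delta N\E[(1+(A-P_k)\Delta)^2]$, which diverges.
\end{proof}

From now on (A) holds. Consider a level $l$ filter started at $s\in\N_0$. Its \emph{grid} is $s+h\N_0$ and its \emph{sub-grid} is $s+\delta\N_0$. Let $\cG_r$ be generated by the initial anomalies and the noise used up to the grid time $r$.

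The positive constants $\sC,\sfc$ may change from line to line. They depend only on $\varrho$, $(b_l)$ and the order of the moment considered. We write $\xi=\sO(y)$ if, for each $q\ge2$, $\|\xi\|_q\le\sC y$ for all $l$ above a threshold with the same dependence. Such bounds are uniform in all time indices, and they can be multiplied by H\"older's inequality. Put
\[
\jb P=1+\tr P,\qquad\omega_u=e^{-\sfc(u-s)}1_{\{s>0\}},\qquad\lambda_u=h+\omega_u.
\]
For Theorem \ref{thm:main} one has $s=0$, and so $\omega=0$.

We repeatedly use two bounds. For martingale differences $\xi_r$ in a Euclidean space, and for $k=1,2$,
\begin{equation}\label{eq:sum}
\Big\|\sum_r\xi_r\Big\|_q^2\le\sC\sum_r\|\xi_r\|_q^2,\qquad\qquad h\sum_{s\le r<u}e^{-\sfc(u-r)}\lambda_r^k\le\sC\lambda_u^k.
\end{equation}
The first follows from the Burkholder and Minkowski inequalities, with a constant that depends only on $q$. In the second, the sum is over the grid and the rate in $\omega_u$ is reduced on the right.

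\subsection{Recursions and Moment Bounds}

\begin{lem}\label{lem:ricc}
For $t\ge0$, $P,P'\succeq0$ and $E=P'-P$,
\begin{gather}
\tr\phi_t(P)\le\sC\jb P,\qquad\|\cE_t(P)\|\le\sC e^{-\sfc t}\jb P,\label{eq:r1}\\
\|\cE_t(P')-\cE_t(P)\|+|\phi_t(P')-\phi_t(P)|\le\sC e^{-\sfc t}\jb P\jb{P'}|E|,\label{eq:r2}\\
|\phi_t(P')-\phi_t(P)-\cE_t(P)E\cE_t(P)^\top|\le\sC e^{-\sfc t}\jb P^2|E|^2.\label{eq:r3}
\end{gather}
\end{lem}

\begin{proof}
Write $\cE_t=\cE_t(0)$ and $M=\int_0^t\cE_v^\top S\cE_v\,dv$, so that $\|M\|\le\sC$. Differentiation verifies the classical formulas
\[
\phi_t(0)=\int_0^t\cE_vR_1\cE_v^\top dv,\quad\phi_t(P)=\phi_t(0)+\cE_t(I+PM)^{-1}P\cE_t^\top,\quad\cE_t(P)=\cE_t(I+PM)^{-1}.
\]
We have $0\preceq(I+PM)^{-1}P\preceq P$ and $(I+PM)^{-1}=I-(I+PM)^{-1}PM$. This gives \eqref{eq:r1}. Next, $M'=M(I+P'M)^{-1}$ satisfies $0\preceq M'\preceq M$, and the formulas imply
\[
\cE_t(P')=\cE_t(P)(I-EM'),\qquad\phi_t(P')-\phi_t(P)=\cE_t(P')E\cE_t(P)^\top.
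\]
These identities give \eqref{eq:r2} and \eqref{eq:r3}.
\end{proof}

In particular, $\|\cE_{r,t}\|\le\sC e^{-\sfc(t-r)}$, and $\cP_t$ and its first two derivatives are bounded in $|\cdot|$. For $v\le1$, the matrices $\cE_{r,r+v}$ and $\cB_{r,r+v}$ therefore differ from their first-order expansions in $v$ by at most $\sC v^2$ in operator norm.

Let $Z_r$ be the matrix with columns $n^{-1/2}z^i_r$, so that $P_r=Z_rZ_r^\top$ and $|Z_r|^2=\tr P_r$. Let $D_r$ be formed in the same way from the increments of $(\overline W^i,\overline V^i)$. Then \eqref{eq:anom} reads
\begin{equation}\label{eq:Z}
Z_{r+h}=B(P_r)Z_r+\sigma(P_r)D_r,
\end{equation}
where $B(P)=A_h(I-hK(P)H_h)$ and $\sigma(P)=[\Gamma_h,\ -(2\kappa-1)A_hK(P)]$. Also put $\sigma_0(P)=[R_1^{1/2},\ -(2\kappa-1)PH^\top]$, $\mathsf X=hH_hPH_h^\top$ and
\[
U(P)=P-hPH_h^\top(I+\mathsf X)^{-1}H_hP,\qquad\Psi(P)=A_hU(P)A_h^\top+h\Gamma_h\Gamma_h^\top.
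\]

\begin{prop}\label{prop:rec}
For $P\succeq0$ and both variants, $B(P)PB(P)^\top+h\sigma(P)\sigma(P)^\top=\Psi(P)$. Moreover,
\begin{gather}
|\Psi(P)-\phi_h(P)|\le\sC h^3\jb P^5,\label{eq:local}\\
\|B(P)-I-h(A-\kappa PS)\|\le\sC h^2\jb P^2,\qquad|\sigma(P)-\sigma_0(P)|\le\sC h\jb P^2.\label{eq:coef}
\end{gather}
\end{prop}

\begin{proof}
The identity reduces to $2g(x)-xg(x)^2-(2\kappa-1)g(x)^2=(1+x)^{-1}$. For \textbf{(F1)} this is immediate, and for \textbf{(F2)} it follows from $1-xg(x)=(1+x)^{-1/2}$. Since $|g(x)-\kappa|\le x$, we have $|K(P)-\kappa PH^\top|\le\sC h\jb P^2$, which gives \eqref{eq:coef}.

The second-order Taylor polynomial of $U(P)$ in $h$ is
\[
P-hPSP+h^2\big\{PSPSP-\tfrac12P(A^\top S+SA)P\big\}.
\]
Substituting it shows that the corresponding polynomial of $\Psi(P)$ is
\[
P+h\Ricc(P)+\tfrac{h^2}2\big\{(A-PS)\Ricc(P)+\Ricc(P)(A-PS)^\top\big\},
\]
which is also that of $\phi_h(P)$. Every term in the third $h$-derivative of either function contains a factor $P$, $\phi_h(P)$ or $R_1$. Bound this factor in $|\cdot|$ and the others in $\|\cdot\|$, using $\|(I+\mathsf X)^{-1}\|\le1$. Both derivatives are then at most $\sC\jb P^5$, and \eqref{eq:local} follows.
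\end{proof}

Suppose $D$ has $n$ columns and independent $\mathcal N(0,v/n)$ entries, with $v\le1$. For fixed matrices $Z$ and $\sigma$, define the centred matrix
\[
\Upsilon(Z,\sigma,D)=(Z+\sigma D)(Z+\sigma D)^\top-ZZ^\top-v\sigma\sigma^\top.
\]
Direct calculation gives
\[
\E|\sigma DZ^\top|^2=\frac vn|\sigma|^2|Z|^2,\qquad\E|\sigma(DD^\top-vI)\sigma'^\top|^2\le\frac{2v^2}n|\sigma|^2|\sigma'|^2.
\]
By Gaussian hypercontractivity, $\|\cdot\|_q\le(q-1)\|\cdot\|_2$ for vector-valued polynomials of degree two. Hence
\begin{equation}\label{eq:gauss}
\|\Upsilon(Z,\sigma,D)-\Upsilon(Z',\sigma',D)\|_q\le\sC\sqrt{\frac vn}\,\big(|Z|+|Z'|+|\sigma|+|\sigma'|\big)\big(|Z-Z'|+|\sigma-\sigma'|\big).
\end{equation}
We apply this conditionally when the first two arguments are independent of $D$. By Proposition \ref{prop:rec}, the covariance recursion is
\begin{equation}\label{eq:cov}
P_{r+h}=\Psi(P_r)+\mu_r,\qquad\mu_r=\Upsilon(B(P_r)Z_r,\sigma(P_r),D_r),\qquad\E[\mu_r|\cG_r]=0.
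\end{equation}

In the next lemma it is important that the constants do not depend on $q$.

\begin{lem}\label{lem:mom}
There are constants $\sfc_0,\sC_0>0$, depending only on $\varrho$, and a matrix $\sfc I\preceq Q\preceq\sC I$ with the following property. Put $\cV(P)=\tr(QP)$. For $l$ above a threshold depending only on $\varrho$, for $1\le q\le\sfc_0n$, and for grid times $r\le u$,
\[
\E[\cV(P_u)^q|\cG_r]^{1/q}\le e^{-\sfc_0(u-r)}\cV(P_r)+\sC_0,\qquad\|\cV(P_u)\|_q\le\sC_0.
\]
\end{lem}

\begin{proof}
The limit $\cP_\infty=\lim_t\phi_t(0)$ is a fixed point of the flow, and $\tr\cP_\infty\le\sC$. Put $K_0=\cP_\infty H^\top$ and $F=A-K_0H$. By \eqref{eq:r1}, $\|e^{tF}\|\le\sC e^{-\sfc t}$, and also $\|F\|\le\sC$. Thus $Q=\int_0^\infty e^{tF^\top}e^{tF}dt$ satisfies the stated bounds, and $F^\top Q+QF=-I$.

Completing the square gives
\[
U(P)\preceq(I-hK_0H_h)P(I-hK_0H_h)^\top+hK_0K_0^\top.
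\]
We also have $\|A_h(I-hK_0H_h)-I-hF\|\le\sC h^2$. So there are $\sfc_1,\sC_1>0$ such that, for small $h$,
\begin{equation}\label{eq:lyap}
\cV(A_hU(P)A_h^\top)\le(1-\sfc_1h)\cV(P)+\sC h,\qquad\cV(A_hPA_h^\top)\le(1+\sC_1h)\cV(P).
\end{equation}

A Gaussian vector $\xi$ with covariance $\Sigma$ satisfies
\begin{equation}\label{eq:norm}
\|\xi\|_{2q}^2\le\E|\xi|^2+(2q-2)\|\Sigma\|.
\end{equation}
To see this, let $\xi_t=\E\xi+\Sigma^{1/2}\beta_t$ for a standard Brownian motion $\beta$. It\^o's formula and Jensen's inequality give $\partial_t\|\xi_t\|_{2q}^2\le\tr\Sigma+(2q-2)\|\Sigma\|$.

Apply \eqref{eq:norm} to $Q^{1/2}Z_{r+h}$ given $\cG_r$, and write $P=P_r$ and $\sigma=\sigma(P)$. The covariance has norm at most $\frac hn\cV(\sigma\sigma^\top)$. Since $(I+\mathsf X)^{-2}\preceq(I+\mathsf X)^{-1}$,
\[
h\sigma\sigma^\top\preceq h\Gamma_h\Gamma_h^\top+A_h(P-U(P))A_h^\top.
\]
For $q\le\sfc_0n$ and $\sfc_0\le\frac12$, it follows that
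\begin{align*}
\E[\cV(P_{r+h})^q|\cG_r]^{1/q}&\le\cV(\Psi(P))+2\sfc_0h\cV(\sigma\sigma^\top)\\
&\le(1-2\sfc_0)\cV(A_hU(P)A_h^\top)+2\sfc_0\cV(A_hPA_h^\top)+\sC h.
\end{align*}
Choose $\sfc_0$ so that $(1-2\sfc_0)\sfc_1-2\sfc_0\sC_1\ge\sfc_0$. By \eqref{eq:lyap}, the right side is at most $(1-\sfc_0h)\cV(P)+\sC h$, with $\sC$ independent of $q$. Now iterate, using Minkowski's inequality. For the second claim, note that \eqref{eq:norm} also gives $\|\cV(P_s)\|_q\le2\cV(\cP_0)$.
\end{proof}

\subsection{Strong Error of the Covariance}

Lemma \ref{lem:mom} and \eqref{eq:gauss} give $\jb{P_r}=\sO(1)$, $\mu_r=\sO(h^{3/2})$ and $P_s-\cP_0=\sO(h)$. For grid times $u$, define the centred matrix
\[
\Lambda_u=\cE_{s,u}(P_s-\cP_0)\cE_{s,u}^\top+\sum_{s\le v<u}\cE_{v+h,u}\,\mu_v\,\cE_{v+h,u}^\top.
\]
By \eqref{eq:sum}, $\Lambda_u=\sO(h)$. The next proof expands along the Riccati flow, in the manner of \cite{BDN20,DNR26}.

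\begin{lem}\label{lem:cov}
For grid times $u$, we have $P_u-\cP_u=\Lambda_u+\sO(h^2+\omega_u)$. For all real $u\ge s$,
\begin{equation}\label{eq:coverr}
P_u-\cP_u=\sO(\lambda_u),\qquad|\E[P_u]-\cP_u|\le\sC(h^2+\omega_u).
\end{equation}
For grid times $r\le u$, on the event $\{\cV(P_r)\le4\sC_0\}$,
\begin{equation}\label{eq:cond}
\E\big[|P_u-\phi_{u-r}(P_r)|\,\big|\,\cG_r\big]\le\sC h.
\end{equation}
\end{lem}

\begin{proof}
Write $P_u-\phi_{u-r}(P_r)$ as the sum over $r\le v<u$ of $\phi_{u-v-h}(P_{v+h})-\phi_{u-v-h}(\phi_h(P_v))$. By \eqref{eq:local} and \eqref{eq:cov}, $P_{v+h}-\phi_h(P_v)=\mu_v+\sO(h^3)$. Hence \eqref{eq:r1} and \eqref{eq:r3} give
\begin{equation}\label{eq:tele}
P_u-\phi_{u-r}(P_r)=\sum_{r\le v<u}\Big\{\widetilde\cE_v\mu_v\widetilde\cE_v^\top+\sO\big(h^3e^{-\sfc(u-v)}\big)\Big\},\qquad\widetilde\cE_v=\cE_{u-v-h}(\phi_h(P_v)).
\end{equation}
The remainders sum to $\sO(h^2)$. Since $\widetilde\cE_v$ is $\cG_v$-measurable, the leading terms are martingale differences, and their sum is $\sO(h)$. These bounds use only moments of $\jb{P_v}$. By Lemma \ref{lem:mom} they also hold conditionally on $\cG_r$ when $\cV(P_r)\le4\sC_0$, which proves \eqref{eq:cond}.

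Now take $r=s$. By \eqref{eq:r3} if $s=0$, and by \eqref{eq:r2} if $s>0$,
\[
\phi_{u-s}(P_s)-\cP_u=\cE_{s,u}(P_s-\cP_0)\cE_{s,u}^\top+\sO(h^2+\omega_u).
\]
Thus $P_u-\cP_u=\sO(\lambda_u)$ on the grid. Then \eqref{eq:r2} gives $\|\widetilde\cE_v-\cE_{v+h,u}\|=\sO(e^{-\sfc(u-v)}\lambda_v)$. By \eqref{eq:sum}, replacing $\widetilde\cE_v$ with $\cE_{v+h,u}$ changes \eqref{eq:tele} by $\sO(h\lambda_u)$. This proves the expansion, and hence \eqref{eq:coverr} on the grid. Finally, the linear interpolant of $\cP$ is within $\sC h^2$ of $\cP$, so \eqref{eq:coverr} holds at all times.
\end{proof}

We next compare the six filters in \eqref{eq:Xi}. Suppose the fine filters start at $s$ and the coarse ones at $s'\ge s$. Whenever they are considered together, $\omega$ and $\lambda$ are defined with $s'$. All previous bounds then hold for each of the six filters.

\begin{prop}\label{prop:anti}
Put $\bar P=\frac12(P^++P^-)$ and $P^{\rm c}=\frac14\sum_jP^{(j)}$. For all real $u\ge s'$,
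\[
\bar P_u-P^{\rm c}_u=\sO(h^2+\omega_u).
\]
\end{prop}

\begin{proof}
Let $\mathbb T=s'+2h\N_0$ and $Z^{\rm c}=\frac12[Z^{(1)},\dots,Z^{(4)}]$, so that $P^{\rm c}=Z^{\rm c}(Z^{\rm c})^\top$ on $\mathbb T$. Let $\mu^{\rm c}$ and $\Lambda^{\rm c}$ be the averages of $\mu$ and $\Lambda$ over the coarse filters. For $r\in\mathbb T$ we use the $\sigma$-field $\cG_r$ of the fine filters. Denote the two normalized fine increments in $[r,r+2h]$ by $D'$ and $D''$. Put $F_r=A-\kappa\cP_rS$ and $\bar\sigma_r=\sigma_0(\cP_r)$.

\emph{Step 1: the anomalies.} By \eqref{eq:coef} and \eqref{eq:coverr}, for $v\in\{r,r+h\}$,
\begin{equation}\label{eq:frozen}
\|B(P^\pm_v)-I-hF_r\|=\sO(h\lambda_r),\qquad\sigma(P^\pm_v)-\bar\sigma_r=\sO(\lambda_r).
\end{equation}
The same holds for each coarse filter at $v=r$, with $2h$ in place of $h$. Also, $hF_r(Z^\pm_{r+h}-Z^\pm_r)$ is a conditionally centred $\sO(h^{3/2})$ term plus $\sO(h^2)$. By \eqref{eq:Z}, each $Z\in\{Z^+,Z^-,Z^{\rm c}\}$ therefore satisfies
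\[
Z_{r+2h}=\cB_{r,r+2h}Z_r+\bar\sigma_r(D'+D'')+\sO(h\lambda_r)+\zeta_r,
\]
where $\zeta_r=\sO(h^{1/2}\lambda_r)$ and $\E[\zeta_r|\cG_r]=0$. Subtract two of these recursions. The initial difference is zero if $s'=0$ and is $\sO(1)$ otherwise. Then (A) and \eqref{eq:sum} give
\begin{equation}\label{eq:Zdiff}
Z^\pm_r-Z^{\rm c}_r=\sO(\lambda_r),\qquad r\in\mathbb T.
\end{equation}

\emph{Step 2: the coarse grid.} From \eqref{eq:gauss}, \eqref{eq:frozen} and \eqref{eq:Zdiff},
\begin{equation}\label{eq:mus}
\begin{aligned}
\mu^+_r&=\Upsilon(Z^{\rm c}_r,\bar\sigma_r,D')+\sO(h^{3/2}\lambda_r),\\
\mu^+_{r+h}&=\Upsilon(Z^{\rm c}_r+\bar\sigma_rD',\bar\sigma_r,D'')+\sO(h^{3/2}\lambda_r),\\
\mu^{\rm c}_r&=\Upsilon(Z^{\rm c}_r,\bar\sigma_r,D'+D'')+\sO(h^{3/2}\lambda_r).
\end{aligned}
\end{equation}
For the last line, apply \eqref{eq:gauss} to each quarter, and note that $\Upsilon$ with a common $\bar\sigma_r$ is an average over particles. The formulas for $\mu^-$ have $D'$ and $D''$ exchanged.

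By the definition of $\Upsilon$, the first two leading terms in \eqref{eq:mus} add up exactly to the third. Hence
\[
\nu^\pm_r:=\cE_{r+h,r+2h}\,\mu^\pm_r\,\cE_{r+h,r+2h}^\top+\mu^\pm_{r+h}-\mu^{\rm c}_r=\sO(h^{3/2}\lambda_r),\qquad\E[\nu^\pm_r|\cG_r]=0.
\]
For $u\in\mathbb T$,
\[
\Lambda^\pm_u-\Lambda^{\rm c}_u=\cE_{s',u}(\Lambda^\pm_{s'}-\Lambda^{\rm c}_{s'})\cE_{s',u}^\top+\sum_{r\in\mathbb T,\,r<u}\cE_{r+2h,u}\,\nu^\pm_r\,\cE_{r+2h,u}^\top.
\]
The first term is zero if $s'=0$ and is $\sO(\omega_u)$ otherwise. The sum is $\sO(h\lambda_u)$ by \eqref{eq:sum}. Lemma \ref{lem:cov} now proves the claim on $\mathbb T$.

\emph{Step 3: the midpoints.} For $v\in\{r,r+h\}$, the bounds \eqref{eq:local} and \eqref{eq:coverr} give
\[
\Psi(P^\pm_v)-P^\pm_v=h\Ricc(\cP_r)+\sO(h\lambda_r).
\]
By \eqref{eq:gauss}, deleting $\bar\sigma_rD'=\sO(h^{1/2})$ from the second line of \eqref{eq:mus} changes it by $\sO(h^2)$. Therefore
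\[
P^\pm_{r+2h}-2P^\pm_{r+h}+P^\pm_r=\pm\big\{\Upsilon(Z^{\rm c}_r,\bar\sigma_r,D'')-\Upsilon(Z^{\rm c}_r,\bar\sigma_r,D')\big\}+\sO(h\lambda_r).
\]
Averaging over the two signs gives $\bar P_{r+h}=\frac12(\bar P_r+\bar P_{r+2h})+\sO(h\lambda_r)$. Since $P^{\rm c}$ is affine on $[r,r+2h]$, the claim holds at $r+h$. It extends to all times by linear interpolation.
\end{proof}

\subsection{Strong Error of the Mean}

When $A$ is unstable, the error of the mean can grow while the sample covariance is far from $\cP$. We control these excursions by an exponential moment. Take $l$ so large that $b:=b_l\ge1+\sup_t|\cP_t|$. Since $G_u$ is the projection of $P_u$ on the ball of radius $b$,
\begin{equation}\label{eq:clip}
d_u:=|G_u-\cP_u|\le\min\{|P_u-\cP_u|,2b\},\qquad|G_u-P_u|\le|P_u-\cP_u|^2.
\end{equation}
For the second bound, note that $|G_u-P_u|\le|P_u-\cP_u|$, and that $G_u=P_u$ unless $|P_u-\cP_u|>1$. In this subsection, sums over $u$ run over the sub-grid.

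\begin{lem}\label{lem:exp}
Let $\alpha,\gamma>0$. For $l$ large enough and all sub-grid times $r\le t$,
\[
\E\Big[\exp\Big(\alpha\delta\sum_{r\le u<t}d_u\Big)\Big]\le\sC e^{\gamma(t-r)}.
\]
The constant and the threshold for $l$ depend only on $\alpha,\gamma,\varrho$ and $(b_l)$.
\end{lem}

\begin{proof}
For a grid time $r$ and $\tau\in\N$, put $\Sigma_r=\delta\sum_{r\le u<r+\tau}d_u$. This variable is $\cG_{r+\tau}$-measurable and at most $2b\tau$. By interpolation, it is also at most $2h\sum_v|P_v-\cP_v|+\sC\tau h^2$, where $v$ runs over the grid times in $[r,r+\tau]$.

On $\Omega_r=\{\cV(P_r)\le4\sC_0\}$, the bound \eqref{eq:r2} gives $|\phi_{v-r}(P_r)-\cP_v|\le\sC e^{-\sfc(v-r)}$. By \eqref{eq:cond} and Markov's inequality, there is thus a $\sC_2$, independent of $\tau$, such that
\[
\mathbb P(\Sigma_r>\sC_2|\cG_r)\le\sC\tau h\quad\text{on }\Omega_r.
\]
Fix $\tau$ so that $e^{-\sfc_0\tau}\le\frac14$ and $2e^{\alpha\sC_2}\le e^{\gamma\tau}$. Since $h=2^{-l}$ and $b=o(l)$, for large $l$ we have
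\begin{equation}\label{eq:good}
\E[e^{2\alpha\Sigma_r}|\cG_r]\le e^{2\alpha\sC_2}+\sC\tau he^{4\alpha b\tau}\le2e^{2\alpha\sC_2}\quad\text{on }\Omega_r.
\end{equation}

Put $p=1+2\alpha b\tau/\log2$ and $w(P)=\max\{1,\cV(P)/(2\sC_0)\}^p$. For large $l$ we have $2p\le\sfc_0n$, so Lemma \ref{lem:mom} applies with $q=p$ and $q=2p$. We claim that
\begin{equation}\label{eq:drift}
\E[e^{\alpha\Sigma_r}w(P_{r+\tau})|\cG_r]\le e^{\gamma\tau}w(P_r).
\end{equation}
On $\Omega_r$, the conditional $L^{2p}$ norm of $\cV(P_{r+\tau})$ is at most $2\sC_0$. Hence $\E[w(P_{r+\tau})^2|\cG_r]\le2$, and \eqref{eq:drift} follows from \eqref{eq:good} and the Cauchy--Schwarz inequality.

Off $\Omega_r$, the conditional $L^p$ norm of $\cV(P_{r+\tau})$ is at most $\cV(P_r)/2$. Hence
\[
\E[w(P_{r+\tau})|\cG_r]\le1+\Big(\frac{\cV(P_r)}{4\sC_0}\Big)^p\le2^{1-p}w(P_r)=e^{-2\alpha b\tau}w(P_r),
\]
and \eqref{eq:drift} follows from $\Sigma_r\le2b\tau$.

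Finally, cover the interval in the statement by at most $1+(t-r+1)/\tau$ consecutive blocks of length $\tau$, starting at a grid time. Iterate \eqref{eq:drift}, using $w\ge1$ and the bound $\E[w(P_v)]\le2$ from Lemma \ref{lem:mom}.
\end{proof}

From here on, constants may also depend on the number $a$ in \eqref{eq:anchor}. The thresholds for $l$ do not.

\begin{prop}\label{prop:mean}
For $l$ large enough and all integers $t\ge s$,
\[
\Big\|m_t-\cM_t-\int_s^t\cE_{v,t}(P_v-\cP_v)H^\top d\cI_v\Big\|_4\le\sC(h^2+\omega_t).
\]
\end{prop}

\begin{proof}
The anomalies are independent of $\cI$. Given the anomalies, the integral of any function $f$ of them is a Wiener integral. By Minkowski's inequality,
\begin{equation}\label{eq:wiener}
\Big\|\int f_v\,d\cI_v\Big\|_4^2\le\sC\int\|f_v\|_4^2\,dv.
\end{equation}

Put $T_u=e^{\delta A}-G_uSJ_\delta$ and $T_{r,t}=T_{t-\delta}\cdots T_r$. Then $\|T_u-\cE_{u,u+\delta}\|\le\sC\delta(d_u+\delta)$, and
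\begin{equation}\label{eq:duh}
T_{r,t}-\cE_{r,t}=\sum_{r\le u<t}\cE_{u+\delta,t}(T_u-\cE_{u,u+\delta})T_{r,u}.
\end{equation}
The discrete Gronwall inequality gives
\[
\|T_{r,t}\|\le\sC\exp\Big(-\sfc(t-r)+\sC\delta\sum_{r\le u<t}(d_u+\delta)\Big).
\]
Lemma \ref{lem:exp}, with $\alpha=q\sC$ and $\gamma=q\sfc/4$, shows that $\|T_{r,t}\|=\sO(e^{-\sfc(t-r)/2})$. Inserting this in \eqref{eq:duh}, and using $d_u=\sO(\lambda_u)$, we obtain
\begin{equation}\label{eq:T}
\|T_{r,t}\|=\sO(e^{-\sfc(t-r)}),\qquad\|T_{r,t}-\cE_{r,t}\|=\sO(e^{-\sfc(t-r)}\lambda_r).
\end{equation}

Solving \eqref{eq:kb} over one sub-step gives
\begin{align*}
\cM_{u+\delta}&=e^{\delta A}\cM_u+\int_u^{u+\delta}e^{(u+\delta-v)A}\cP_vH^\top d\cI_v,\\
Y_{u+\delta}-Y_u&=CJ_\delta\cM_u+\int_u^{u+\delta}\big(R_2^{1/2}+CJ_{u+\delta-v}\cP_vH^\top\big)d\cI_v.
\end{align*}
Together with \eqref{eq:mean}, this yields
\[
m_{u+\delta}-\cM_{u+\delta}=T_u(m_u-\cM_u)+\int_u^{u+\delta}k_v\,d\cI_v,
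\]
where $k_v=\big(G_u+G_uSJ_{u+\delta-v}\cP_v-e^{(u+\delta-v)A}\cP_v\big)H^\top$.

By \eqref{eq:local} and \eqref{eq:cov}, the slope of the interpolant $P$ is $\sO(1)$, so $P_v-P_u=\sO(\delta)$. With \eqref{eq:coverr} and \eqref{eq:clip}, it follows that
\[
k_v=(P_v-\cP_v)H^\top+\sO(h^2+\omega_v).
\]
Let $v^+$ be the first sub-grid time after $v$. Then
\[
m_t-\cM_t=T_{s,t}(\hat x_s-\cM_s)+\int_s^tT_{v^+,t}\,k_v\,d\cI_v.
\]
By independence, \eqref{eq:anchor} and \eqref{eq:T}, the first term has $L^4$ norm at most $\sC\omega_t$. By \eqref{eq:coverr} and \eqref{eq:T},
\[
T_{v^+,t}\,k_v-\cE_{v,t}(P_v-\cP_v)H^\top=\sO\big(e^{-\sfc(t-v)}(h^2+\omega_v)\big).
\]
An application of \eqref{eq:wiener} completes the proof.
\end{proof}

\subsection{Results for the Multilevel and Unbiased Estimators}

\begin{prop}\label{prop:rates}
There is an $l_0$, depending only on $\varrho$ and $(b_l)$, such that for $l\ge l_0$ and every integer $t$ not before the starting times:
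\begin{itemize}
\item[(i)] $\|\theta^l_t-\theta_t\|_4\le\sC(\Delta_l+\omega_t)$;
\item[(ii)] $\|\E[\theta^l_t|\mathscr H_t]-\theta_t\|_2\le\sC(\Delta_l^2+\omega_t)$;
\item[(iii)] if $l>l_0$, the increment \eqref{eq:Xi} satisfies $\|\Xi^l_t\|_2\le\sC(\Delta_l^2+\omega_t)$.
\end{itemize}
\end{prop}

\begin{proof}
Only finitely many moment orders are needed, so one threshold $l_0$ suffices. For the covariances, the three claims are \eqref{eq:coverr} and Proposition \ref{prop:anti}. For the means we use Proposition \ref{prop:mean} and \eqref{eq:wiener}.

Claim (i) follows from the first bound in \eqref{eq:coverr}. The anomalies are independent of $\mathscr H_t$, so conditioning on $\mathscr H_t$ replaces $P_v$ by $\E[P_v]$ in the stochastic integral. Claim (ii) then follows from the second bound in \eqref{eq:coverr}.

For (iii), the mean component of $\Xi^l_t$ is within $\sC(h^2+\omega_t)$ in $L^4$ of
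\[
\int_s^{s'}\cE_{v,t}(\bar P_v-\cP_v)H^\top d\cI_v+\int_{s'}^t\cE_{v,t}(\bar P_v-P^{\rm c}_v)H^\top d\cI_v.
\]
The first integral has $L^4$ norm at most $\sC\omega_t$. By Proposition \ref{prop:anti}, the second has $L^4$ norm at most $\sC(h^2+\omega_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Reversing increments preserves their law. Hence, for $l>l_*$,
\begin{equation}\label{eq:telescope}
\E[\Xi^l_t|\mathscr H_t]=\E[\theta^l_t|\mathscr H_t]-\E[\theta^{l-1}_t|\mathscr H_t].
\end{equation}
Here all filters start at $0$, so $\omega=0$ and we may take $\mathscr H_t=\mathscr F_t$. The summands of $\theta^{ML}_t$ are independent given $\mathscr F_t$. Therefore
\[
\E\big[|\theta^{ML}_t-\theta_t|^2\big]\le\frac{\|\theta^{l_*}_t-\theta_t\|_2^2}{M_{l_*}}+\sum_{l=l_*+1}^L\frac{\|\Xi^l_t\|_2^2}{M_l}+\big\|\E[\theta^L_t|\mathscr F_t]-\theta_t\big\|_2^2.
\]
Apply Proposition \ref{prop:rates} and substitute $M_l=N_l\Delta_l^2$.
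\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unb}]
Every filter in $\Xi^l_t$ either starts at $0$ or runs for a time of at least $(l-1)^2$. So $\omega_t\le\sC\Delta_l^2$ in Proposition \ref{prop:rates}. The identity \eqref{eq:telescope} still holds, because the starting time of a filter depends only on its level.

By (iii), $\sum_{l>l_*}\E|\Xi^l_t|<\infty$. We may therefore sum \eqref{eq:telescope}, and (ii) gives
\[
\E[\widehat\theta_t|\mathscr H_t]=\lim_{l\to\infty}\E[\theta^l_t|\mathscr H_t]=\theta_t,
\]
with the limit taken in $L^1$. By (i) and (iii),
\[
\E\big[|\widehat\theta_t-\theta_t|^2\big]\le\sC+\sC\sum_{l>l_*}\frac{\Delta_l^4}{\mathbb P_L(l)}\le\sC+\sC\sum_l\Delta_l^{1/2}.
\]
The expected cost is at most
\[
\sC+\sC\sum_{l>l_*}\mathbb P_L(l)\,l^2\Delta_l^{-3}\le\sC+\sC\sum_ll^2\Delta_l^{1/2}.
\]
Both series converge. If all filters start at $0$, the window lengths are replaced by $t$ in the cost, and the rest is unchanged.
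\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phi}]
In this proof constants may depend on the whole model. We may assume $\Delta_{l_0}\varrho<2$, so that $\Gamma_h$ is invertible. Since $n\ge d_x$, every sample covariance at time $t$ is then a.s.\ positive definite. The formulas in the proof of Lemma \ref{lem:ricc} give $0\prec\phi_1(0)\preceq\cP_t\preceq\sC I$ for $t\ge1$.

Put $y=\cP_t^{-1/2}(x-\cM_t)$. There is thus a $\rho_0>0$, independent of $t$, with the following property. Whenever $|\theta-\theta_t|\le\rho_0$, we have $f_\theta(x)\ge\sfc e^{-3|y|^2/5}$, and the first two $\theta$-derivatives of $f_\theta(x)$ are at most $\sC e^{-2|y|^2/5}$. In particular, $\int|f_\theta-f_{\theta_t}|\le\sC|\theta-\theta_t|$ for all $\theta$.

At level $l$, let $\rho$ be the largest distance from one of the six outputs to $\theta_t$. If $\rho\le\rho_0$, Taylor expansion at $\theta_t$ gives $|f^{\rm f}-f^{\rm c}|\le\sC(|\Xi^l_t|+\rho^2)e^{-2|y|^2/5}$. Hence
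\[
\int\frac{(f^{\rm f}-f^{\rm c})^2}{\bar f}\,dx\le\sC\big(|\Xi^l_t|^2+\rho^4\big).
\]
The left side never exceeds $4$, so this bound also holds when $\rho>\rho_0$. By Proposition \ref{prop:rates}, its expectation is at most $\sC\Delta_l^4$.

It follows that $\varphi(x_1)(f^{\rm f}-f^{\rm c})(x_1)/\bar f(x_1)$ has second moment at most $\sC\Delta_l^4\sup|\varphi|^2$. Its conditional expectation given $\mathscr H_t$ is
\[
\E\Big[\int\varphi f_{\theta^l_t}\,\Big|\,\mathscr H_t\Big]-\E\Big[\int\varphi f_{\theta^{l-1}_t}\,\Big|\,\mathscr H_t\Big].
\]
By (i), $\int\varphi f_{\theta^l_t}\to\eta_t(\varphi)$ in $L^2$. The summation in the proof of Theorem \ref{thm:unb} now gives both claims.
\end{proof}

\end{document}
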